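# Uniform convergence of optimal kernel networks with a limited complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with $n$ kernel units that minimizes a regularized empirical error is compared, in the supremum norm, with the global minimizer given by the Representer Theorem. Convexity guarantees accuracy $\varepsilon$ once $n$ is of order $\varepsilon^{-2}$, and we show that this threshold cannot be lowered. Nevertheless, for the square loss, accuracy $\varepsilon$ fails for only $O(\varepsilon^{-1})$ values of $n$. For losses of smoothness $p\in[1,2]$ it fails for $O(\varepsilon^{-2/p})$ values. We determine, up to absolute constants, the worst-case number of failures beyond a given size, including its dependence on the regularization parameter. The upper bounds do not depend on the kernel, the dimension or the sample size. The lower bounds are attained by Gaussian networks.

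## 1 Introduction

In regularized learning, a sample $(x_1,y_1),\dots,(x_m,y_m)$ is fitted by minimizing
$$
\mathcal E(f)=\frac1m\sum_{i=1}^m V(f(x_i),y_i)+\gamma\|f\|_K^2 \tag{1}
$$
over the reproducing kernel Hilbert space of a kernel $K$. By the Representer Theorem, the minimizer $g^o$ is a network with one kernel unit for each data point.

For large samples such a network is impractical. Kůrková and Sanguineti [1] therefore minimized (1) over networks with at most $n$ units. They bounded the excess of the restricted infimum over $\mathcal E(g^o)$ by an expression of the form $a/n+b/\sqrt n$ (see also [2, 3]). They then used convexity to bound the distance from the restricted minimizers to $g^o$. Greedy and stochastic gradient methods, which add one unit per step, show that the excess is $O(1/n)$ [4, 5, 6]. Hence the distance is $O(n^{-1/2})$ in the norm $\|\cdot\|_K$, and so also in the supremum norm. To our knowledge, no better dimension-free estimate for these minimizers is known.

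The supremum norm measures how much a prediction can change when $g^o$ is replaced by a smaller network. We ask how fast the *optimal* $n$-unit networks converge in this norm. Their uniform errors need not decrease with $n$. So we call a size $n$ *$\varepsilon$-bad* if its optimal network differs from $g^o$ by more than $\varepsilon$ somewhere, and we ask both how many bad sizes there can be and how large they can be. For $\gamma\le1$ and small $\varepsilon$, the worst-case answers are as follows, up to absolute constants.

| loss | number of $\varepsilon$-bad sizes | largest $\varepsilon$-bad size |
|---|---|---|
| square | $\gamma^{-3/2}\varepsilon^{-1}$ | $\gamma^{-2}\varepsilon^{-2}$ |
| $p$-th power, $1\le p\le2$ | $\gamma^{-1-1/p}\varepsilon^{-2/p}$ | $\gamma^{-2}\varepsilon^{-2}$ |
| absolute value | $\gamma^{-2}\varepsilon^{-2}$ | $\gamma^{-2}\varepsilon^{-2}$ |

Thus, for the square loss, the uniform errors arranged in decreasing order decay like $1/n$, although the rate $n^{-1/2}$ is sharp for individual sizes. For the absolute value loss there is no such gain, although the excess is $O(1/n)$ in both cases. We also show that a suitable penalty on the number of units never selects a bad size.

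The closest earlier result is due to Wenzel, Santin and Haasdonk [7] (see also [8]). They showed that one of the greedy kernel interpolants with between $n$ and $2n$ centers gains a factor $n^{-1/2}$ in the supremum norm. We use the same energy increment, which also underlies [9] and [10]. Minimizers of (1), however, do not interpolate $g^o$, and their sets of centers are not nested. The superconvergence studied in [11, 12] is of a different kind, as it comes from additional regularity of the target.

Section 2 fixes notation. Section 3 proves estimates for approximate optimization in an arbitrary Hilbert space, and Section 4 applies them to (1). Section 5 gives matching lower bounds.

## 2 Preliminaries

Let $X$ be a real Hilbert space and $G$ a nonempty subset of its closed unit ball. We write $\operatorname{span}_nG$ for the set of linear combinations of at most $n$ elements of $G$, and $P_W$ for the orthogonal projection onto a subspace $W$.

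The *$G$-variation* $\|f\|_G$ is the Minkowski functional of the closed convex hull of $G\cup-G$. Its dual seminorm is
$$
\|h\|_*=\sup_{g\in G}|\langle h,g\rangle| .
$$
Thus $\|h\|_*\le\|h\|$, and $|\langle h,f\rangle|\le\|h\|_*\|f\|_G$ whenever $\|f\|_G$ is finite. By the Maurey–Jones–Barron theorem (see [13] or [1, Theorem 3.1]), the distance from $f$ to $\operatorname{span}_nG$ is at most $\|f\|_G/\sqrt n$.

Let $\Phi:X\to\mathbb R$ have an argminimum $g^o$. Define
$$
\Delta_n=\inf_{\operatorname{span}_nG}\Phi-\Phi(g^o),
\qquad
\lambda_n=\sup_{j\ge1}\frac{\Delta_n-\Delta_{n+j}}{j}.
$$
The number $\lambda_n$ is the largest average gain per unit available from increasing the size.

The infimum need not be attained. We call $g\in\operatorname{span}_nG$ an *$\eta$-near argminimum* if $\Phi(g)-\Phi(g^o)<\Delta_n+\eta$, and set
$$
u_n=\lim_{\eta\downarrow0}\ \sup\{\|g-g^o\|_*:\ g\text{ is an $\eta$-near argminimum over }\operatorname{span}_nG\}.
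$$
A size $n$ is *$\varepsilon$-bad* if $u_n>\varepsilon$.

## 3 Approximate optimization in the dual of the variation norm

In this section we assume that, for some $\gamma>0$ and some nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$,
$$
\gamma\|h\|^2\ \le\ \Phi(g^o+h)-\Phi(g^o)\ \le\ \gamma\|h\|^2+\omega(\|h\|_*)\qquad(h\in X). \tag{2}
$$
The left inequality gives the usual estimate $u_n\le\sqrt{\Delta_n/\gamma}$. Our improvement uses the fact that the same quadratic term appears on both sides. We start with the standard energy increment argument.

**Lemma 3.1** *Let $W_0$ be spanned by at most $n$ elements of $G$, and let $s>0$. There are an integer $j\ge0$ and a space $W\supseteq W_0$, spanned by at most $n+j$ elements of $G$, such that*
$$
\|g^o-P_Wg^o\|_*\le s,\qquad js^2\le\|P_Wg^o-P_{W_0}g^o\|^2 .
$$

*Proof.* Start with $W=W_0$. While some $g\in G$ satisfies $|\langle g^o-P_Wg^o,g\rangle|>s$, adjoin it to $W$. Each step increases $\|P_Wg^o\|^2$ by at least $s^2$, so the process stops, say after $j$ steps. The total increase equals $\|P_Wg^o-P_{W_0}g^o\|^2$. ∎

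**Theorem 3.2** *Suppose that (2) holds.*

*(i) If $s>0$ and $\lambda_n\le\gamma s^2/2$, then every $\eta$-near argminimum $g$ over $\operatorname{span}_nG$ satisfies*
$$
\|g-g^o\|_*\le s+\sqrt{\frac{2(\omega(s)+\eta)}{\gamma}} .
$$

*(ii) For every $\lambda>0$ and every $N$, at most $\Delta_N/\lambda$ integers $n\ge N$ satisfy $\lambda_n>\lambda$.*

*Proof.* (i) Let $W_0$ be spanned by the elements of $G$ used in $g$. Take $W$ and $j$ from Lemma 3.1, and put $f=P_Wg^o$. Since $f-P_{W_0}g^o$ is orthogonal to $W_0$,
$$
\|g-f\|^2\ge\|f-P_{W_0}g^o\|^2\ge js^2 .
$$
Since $f-g^o$ is orthogonal to $W$, the two sides of (2) give
$$
\Delta_n+\eta\ge\gamma\|g-f\|^2+\gamma\|f-g^o\|^2,
\qquad
\Delta_{n+j}\le\gamma\|f-g^o\|^2+\omega(s).
$$
Subtracting cancels the term $\gamma\|f-g^o\|^2$ and leaves
$$
\gamma\|g-f\|^2\le j\lambda_n+\omega(s)+\eta\le\tfrac\gamma2\|g-f\|^2+\omega(s)+\eta .
$$
The claim follows from $\|g-g^o\|_*\le\|g-f\|+s$.

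(ii) This is the discrete form of Riesz's rising sun argument. Take the first $n\ge N$ with $\lambda_n>\lambda$, and choose $j$ with $\Delta_n-\Delta_{n+j}>j\lambda$. Repeat, starting from $n+j$. The resulting intervals $[n,n+j)$ are disjoint and cover all the integers in question. The decreases of $\Delta$ across them sum to at most $\Delta_N$, so their total length is at most $\Delta_N/\lambda$. ∎

To apply part (ii) we need a bound on $\Delta_N$. The following one recovers the known rate $1/n$ in a form that covers smooth and nonsmooth losses together.

**Proposition 3.3** *If (2) holds and $\|g^o\|_G\le A$ with $A>0$, then for every $n\ge1$,*
$$
\Delta_n\le 2\gamma A^2/n+\omega(2A/n).
$$

*Proof.* Put $k=\lceil n/2\rceil$ and $s=2A/n$. Then $A^2/k<(n-k+1)s^2$. By the Maurey–Jones–Barron theorem, some space $W_0$ spanned by at most $k$ elements of $G$ satisfies $\|g^o-P_{W_0}g^o\|^2<(n-k+1)s^2$. Lemma 3.1 then gives a space $W$ with $j\le n-k$. The residual $h=g^o-P_Wg^o$ satisfies $\|h\|_*\le s$ and $\|h\|^2=\langle h,g^o\rangle\le As$. Now apply (2). ∎

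## 4 A uniform version of the approximate Representer Theorem

Let $\Omega\subset\mathbb R^d$ be compact, and let $K$ be a Mercer kernel on $\Omega$ with $K(x,x)\le1$. Write $K_x=K(x,\cdot)$. We take $X=\mathcal H_K(\Omega)$, $G=G_K=\{K_x:x\in\Omega\}$ and $\Phi=\mathcal E$. By the reproducing property, $\|\cdot\|_*$ is the supremum norm $\|\cdot\|_{\mathcal C}$ on $\Omega$.

We say that a loss $V\ge0$ has *order* $p\in[1,2]$ if it is convex in its first argument and
$$
V(a+\xi,y)+V(a-\xi,y)-2V(a,y)\le2|\xi|^p\qquad\text{for all }a,\xi,y .
$$
The loss $|a-y|^p$ has order $p$, because
$$
|a+\xi|^p+|a-\xi|^p\le2(a^2+\xi^2)^{p/2}\le2|a|^p+2|\xi|^p .
$$
Every nonnegative convex 1-Lipschitz loss, such as Vapnik's insensitive loss, has order 1.

**Proposition 4.1** *Let $V$ have order $p$ and let $\mathcal E(0)\le1$. Then (2) holds with $\omega(s)=2s^p$, and $\Delta_n\le\min\{1,\,11/(\gamma n)\}$ for all $n\ge1$.*

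*Proof.* Put $V_i(\xi)=V(g^o(x_i)+\xi,y_i)$. By optimality, there are subgradients $b_i\in\partial V_i(0)$ with
$$
2\gamma g^o+\frac1m\sum_ib_iK_{x_i}=0 .
$$
With $D_i(\xi)=V_i(\xi)-V_i(0)-b_i\xi$, it follows that
$$
\mathcal E(g^o+h)-\mathcal E(g^o)=\gamma\|h\|_K^2+\frac1m\sum_iD_i(h(x_i)).
$$
Since $D_i\ge0$ and $D_i(\xi)+D_i(-\xi)\le2|\xi|^p$, this proves (2).

Taking $\xi=-\operatorname{sign}b_i$ in $V_i(\xi)\ge0$ gives $|b_i|\le V_i(0)+2$. The mean of the numbers $V_i(0)$ is at most $\mathcal E(g^o)\le1$, so $\|g^o\|_G\le3/(2\gamma)$. For $\gamma n\ge3$, Proposition 3.3 yields
$$
\Delta_n\le\frac9{2\gamma n}+2\Big(\frac3{\gamma n}\Big)^p\le\frac{11}{\gamma n}.
$$
The bound $\Delta_n\le\mathcal E(0)\le1$ covers the remaining values of $n$. ∎

For the rest of the paper, put
$$
\sigma=(\gamma\varepsilon^2)^{1/p},\qquad L_p=\frac1{\gamma\sigma}=\gamma^{-1-1/p}\varepsilon^{-2/p}.
$$
In particular, $L_1=\gamma^{-2}\varepsilon^{-2}$ and $L_2=\gamma^{-3/2}\varepsilon^{-1}$.

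**Theorem 4.2** *Let $V$ have order $p$, and let $\mathcal E(0)\le1$, $0<\gamma\le1$ and $\varepsilon>0$.*

*(i) Every $\varepsilon$-bad size is smaller than $11L_1$.*

*(ii) For every $N\ge1$, the number of $\varepsilon$-bad sizes $n\ge N$ is at most*
$$
\min\{85L_p,\ 1782L_p^2/N\}.
$$

*(iii) Let $\lambda=\gamma\sigma^2/162$. If $n\ge0$ minimizes $\inf_{\operatorname{span}_nG_K}\mathcal E+\lambda n$, then $u_n\le\varepsilon$ and $n\le85L_p+1$.*

*Proof.* Part (i) follows from $\gamma u_n^2\le\Delta_n$.

We claim that $\lambda_n\le\lambda$ implies $u_n\le\varepsilon$. If $\gamma\varepsilon^2\ge1$, this holds because $\Delta_n\le1$. Otherwise take $s=\sigma/9<1$, so that $\lambda=\gamma s^2/2$. Theorem 3.2(i) gives
$$
u_n\le s+2s^{p/2}\gamma^{-1/2}\le3s^{p/2}\gamma^{-1/2}=3\cdot9^{-p/2}\varepsilon\le\varepsilon .
$$

By Theorem 3.2(ii), at most $\Delta_N/\lambda\le1782L_p^2/N$ sizes $n\ge N$ are bad. For $N_0=\lceil43L_p\rceil$ this bound is below $42L_p$. Fewer than $43L_p$ positive integers precede $N_0$, which proves (ii).

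In (iii), minimality gives $\lambda_n\le\lambda$, and hence $u_n\le\varepsilon$. It also gives $n\le N_0+\Delta_{N_0}/\lambda\le85L_p+1$. ∎

Part (ii) can be read as a rate for most sizes. For every $\Lambda\ge1$, the estimate
$$
u_n\le\Lambda\,\gamma^{-1/2}(\gamma N)^{-p/2}
$$
holds for all but a fraction $1782\,\Lambda^{-4/p}$ of the sizes $N\le n<2N$. For the square loss, the right-hand side is $\Lambda\gamma^{-3/2}/N$.

For this loss, an optimal network can have a large uniform error only if none of its output weights is small.

**Proposition 4.3** *Let $V$ be the square loss and $\gamma\le1$. If $g=\sum_{j=1}^nw_jK_{c_j}$ minimizes $\mathcal E$ over $\operatorname{span}_nG_K$, then*
$$
\|g-g^o\|_{\mathcal C}\le6\gamma^{-3/2}\min_j|w_j| .
$$

*Proof.* Let $Tf=\frac1m\sum_if(x_i)K_{x_i}$, so that $0\le T\le I$. Put $h=g-g^o$ and $r=(T+\gamma)h$. Then
$$
\mathcal E(g+f)-\mathcal E(g)\le2\langle r,f\rangle_K+2\|f\|_K^2 .
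$$
Optimality of the weights gives $r(c_j)=0$ for all $j$. Let $w_j$ have the least modulus $w$. If $w=0$, then $c_j$ is arbitrary, so $r=0$. Otherwise take $f=-w_jK_{c_j}\pm wK_x$, which keeps $g+f$ in $\operatorname{span}_nG_K$. This gives $|r(x)|\le4w$ for all $x$.

Since $(T+\gamma)^2\ge4\gamma T$, we have $4\gamma\|Th\|_K^2\le\langle Tr,r\rangle_K\le16w^2$. Therefore
$$
\gamma\|h\|_{\mathcal C}\le\|r\|_{\mathcal C}+\|Th\|_K\le4w+2w\gamma^{-1/2}\le6w\gamma^{-1/2}. \qquad\blacksquare
$$

## 5 Tightness of the estimates for Gaussian networks

In this section $K(x,x')=e^{-|x-x'|^2/2}$, $V(a,y)=|a-y|^p$ with $1\le p\le2$, and $0<\gamma\le1$. The standard basis of $\mathbb R^d$ is $v_1,\dots,v_d$.

We regard each network $f$ as a function on $\mathbb R^d$ and write $F(x)=e^{|x|^2/2}f(x)$. The map $f\mapsto F$ is an isometry into the Hilbert space with kernel $e^{x\cdot x'}$. In that space the monomials are orthogonal, with $\|x^\alpha\|^2=\alpha!$ [14].

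We first work with *weighted samples*, in which the factors $1/m$ in (1) are replaced by weights $\mu_i\ge0$. Rational weights with sum one correspond to an ordinary sample with repetitions. For labels $y=\pm1$ we use
$$
-py\xi\ \le\ |\xi-y|^p-1\ \le\ -py\xi+\xi^2 . \tag{3}
$$
The left inequality is convexity. The right one follows from concavity of $a\mapsto a^{p/2}$.

The first construction produces many bad sizes. It surrounds the origin by a shell of points labelled zero, so that fitting the origin is profitable only if many units are spent on the shell. Remote points offer a better use for those units.

**Proposition 5.1** *There are absolute constants $c_1,C_1>0$ with the following property. Let $0<\varepsilon\le c_1$, and let $\ell$ be an integer with $0\le\ell\le c_1L_p$. There is a weighted sample with labels in $\{0,1\}$, whose total weight can be prescribed as $1$ or $1/2$, such that for every compact $\Omega$ containing its inputs:*

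*(a) $g^o(0)>3\varepsilon$ and $\mathcal E(0)-\mathcal E(g^o)\le C_1(\gamma\varepsilon^2+\ell\gamma\sigma^2)$;*

*(b) for every $n\le\ell$,*
$$
\inf\{\mathcal E(f):f\in\operatorname{span}_nG_K,\ f(0)\ge2\varepsilon\}>\inf_{\operatorname{span}_nG_K}\mathcal E .
$$

*In particular, all sizes $n\le\ell$ are $\varepsilon$-bad.*

*Proof.* Put
$$
t=32\varepsilon,\qquad\tau=(\gamma t^2)^{1/p},\qquad s=2^{22}\tau,\qquad M=\max\Big\{2,\Big\lfloor\Big(\frac t{256\tau}\Big)^2\Big\rfloor\Big\},\qquad R=\sqrt{\log M}.
$$
Then $Ms^2\ge2^{27}t^2$ and $s\le2^{32}\sigma\le2^{32}\varepsilon$. The sample lies in $\mathbb R^{M+\ell}$ and consists of:

- the origin, with label 1 and weight $2\gamma t/p$;
- remote points $z_j=\rho v_{M+j}$, $1\le j\le\ell$, each with label 1 and weight $2\gamma s/p$;
- shell points $x_i=Rv_i$, $1\le i\le M$, with label 0, which share the remaining weight equally.

For small $c_1$ we have $s,t\le1/2$, and each shell point has weight at least $1/(4M)$. We let $\rho\to\infty$ with all other parameters fixed, and $o(1)$ refers to this limit.

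The gain available at an isolated remote point is
$$
\Gamma=\max_{\xi\in\mathbb R}\Big[\frac{2\gamma s}p\big(1-|1-\xi|^p\big)-\gamma\xi^2\Big].
$$
By (3), $\gamma s^2/2\le\Gamma\le\gamma s^2$.

(a) The Gram matrix of the inputs tends to a positive definite block diagonal matrix. In the limit the problem splits into $\ell$ scalar problems and one problem for the origin and the shell. The minimum and the coefficients of $g^o$ converge to those of the split problem.

The functions $\varphi_i=K_{x_i}-M^{-1/2}K_0$ are orthogonal to each other and to $K_0$, and $\|\varphi_i\|_K^2=1-1/M$. Hence
$$
\varphi=K_0-\frac{M^{-1/2}}{1-1/M}\sum_i\varphi_i
$$
equals 1 at the origin, vanishes on the shell, and satisfies $\|\varphi\|_K^2\le3$. By (3), the function $t\varphi/4$ lowers the functional of the origin and the shell by at least $\gamma t^2/4$ from its value at zero. Any function $f$ lowers it by at most $2\gamma tf(0)-\gamma f(0)^2\le\gamma t^2$.

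The limiting minimizer is therefore at least $t/8=4\varepsilon$ at the origin, and the total limiting gain is at most $\gamma t^2+\ell\gamma s^2$. This proves (a) for large $\rho$.

(b) For $n=0$ the left infimum is over the empty set. Let $1\le n\le\ell$. Placing one unit at each of $n$ remote points gives
$$
\inf_{\operatorname{span}_nG_K}\mathcal E\le\mathcal E(0)-n\Gamma+o(1). \tag{4}
$$
Now let $f$ have at most $n$ centers, anywhere in $\mathbb R^{M+\ell}$, and suppose that $f(0)\ge2\varepsilon$. We may assume $\mathcal E(f)\le2$, so that $\|f\|_K^2\le2/\gamma$. All the estimates below are uniform in such $f$.

*Counting dimensions.* Let $A$ be the affine hull of the centers, and let $\Pi$ be the orthogonal projection onto their linear span. By Pythagoras,
$$
|f(x)|\le\|f\|_K\,e^{-\operatorname{dist}(x,A)^2/2}.
$$
Put $J=\{j:\operatorname{dist}(z_j,A)\le\sqrt\rho\}$. Then $f(z_j)=o(1)$ for $j\notin J$. Also $\operatorname{dist}(0,A)\le\sqrt\rho$ for large $\rho$, because $f(0)\ge2\varepsilon$.

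The affinely independent points $0$ and $v_{M+j}$, $j\in J$, thus lie within $\rho^{-1/2}$ of $A/\rho$. This affine space has dimension at most $n-1$. So, for large $\rho$,
$$
k:=n-|J|\ge1 .
$$
Since $\operatorname{tr}\Pi\le n$ and $|\Pi v_{M+j}|^2\ge1-1/\rho$ for $j\in J$, we get
$$
\sum_{i\le M}|\Pi v_i|^2\le k+n/\rho\le2k .
$$
Consequently $I=\{i\le M:|\Pi v_i|^2\le1/2\}$ has at least $M-4k$ elements.

*Bounding the norm.* For $i\in I$ put $q_i=\Pi x_i$ and $\psi_i(x)=e^{q_i\cdot x}-1$. Since $F(x)=F(\Pi x)$,
$$
\langle F,\psi_i\rangle=F(x_i)-F(0).
$$
The positive semidefinite matrix $(q_i\cdot q_{i'})$ has norm at most $R^2$ and diagonal entries at most $R^2/2$. Schur's inequality states that $\|B\circ C\|\le\|C\|\max_iB_{ii}$ for positive semidefinite $B$ and $C$. So the $\nu$-th entrywise power of our matrix has norm at most $2(R^2/2)^\nu$. Summing the exponential series, the Gram matrix $(e^{q_i\cdot q_{i'}}-1)$ of the $\psi_i$ has norm at most $2e^{R^2/2}=2\sqrt M$.

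The $\psi_i$ are orthogonal to the constant 1. The images of the $K_{z_j}$ are asymptotically orthonormal, and asymptotically orthogonal to all these functions. Therefore
$$
\|f\|_K^2\ge f(0)^2+\sum_jf(z_j)^2+\frac1{2\sqrt M}\sum_{i\in I}(F(x_i)-F(0))^2-o(1).
$$
Substituting this into $\mathcal E$ gives
$$
\mathcal E(f)\ge\mathcal E(0)-n\Gamma+\big(k\Gamma-\gamma t^2+S\big)-o(1), \tag{5}
$$
where
$$
S=\sum_{i\in I}\Big[\frac{|f(x_i)|^p}{4M}+\frac{\gamma\,(F(x_i)-F(0))^2}{2\sqrt M}\Big].
$$

*Comparing costs.* If $k\ge2^{-24}M$, then $k\Gamma\ge4\gamma t^2$.

Otherwise $M>2^{24}$, $|I|\ge M/2$ and $\sqrt M\le t/(256\tau)$. We claim that each summand of $S$ is then at least $2\gamma t^2/M$. If $F(x_i)\ge\varepsilon$, then $f(x_i)\ge\varepsilon/\sqrt M\ge8\tau$, and the first term suffices. If $F(x_i)<\varepsilon$, the second term is at least $\gamma t^2/(2048\sqrt M)$, which suffices because $\sqrt M>4096$. Hence $S\ge\gamma t^2$.

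In both cases the term in parentheses in (5) is at least $\min\{\Gamma,\gamma t^2\}$. Comparison with (4) proves (b) for large $\rho$. ∎

To move the bad sizes far out, we use $N$ units that are much more useful together than any $N-1$ units are.

**Proposition 5.2** *There is an absolute constant $c_2>0$ such that, whenever $\gamma(N-2)\ge25$, there are a finite set $\Omega$ and a weighted sample on it, with total weight $1/2$ and labels $\pm1$, for which*
$$
\Delta_{N-1}-\Delta_N\ge\frac{c_2}{\gamma N}.
$$

*Proof.* Put $d=N-2$. Let $Z_\delta\subset\mathbb R^d$ consist of the origin and the $d+1$ vertices of a regular simplex of circumradius $\delta$ centered at the origin. Set $\Omega=Z_\delta\cup\{\pm v_1,\dots,\pm v_d\}$.

Give each point $\pm v_i$ label 1 and weight $\beta/(2d)$. Give the origin label $-1$ and weight $\beta e^{-1/2}$, where $\beta(1+e^{-1/2})=1/2$. Then
$$
\sum_i\mu_iy_if(x_i)=\theta\langle F,H\rangle,\qquad\theta=\frac{\beta e^{-1/2}}d,\qquad H(x)=\sum_{i=1}^d\big(\cosh(v_i\cdot x)-1\big).
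$$
Put $\kappa=p^2\theta^2/(4\gamma)$. By (3), the gain $\mathcal E(0)-\mathcal E(f)$ is at most $\kappa\|P_WH\|^2$ when $F$ lies in a subspace $W$.

*At most $N-1$ units.* Any $d+1$ points of $Z_\delta$ are affinely independent. By Taylor expansion, the span of their exponentials $e^{c\cdot x}$ tends to the space of affine functions as $\delta\to0$. So, for each choice of at most $d+1$ centers in $\Omega$, the corresponding span is contained in a space that tends to the span of the affine functions and at most $d+1$ of the functions
$$
\chi_i^\pm(x)=e^{\pm v_i\cdot x}-1\mp v_i\cdot x .
$$
Here we use that the $\chi_i^\pm$ are linearly independent and orthogonal to the affine functions.

The function $H$ is also orthogonal to the affine functions, and terms with different indices $i$ are orthogonal. An index for which one of the $\chi_i^\pm$ is present contributes
$$
\frac{(\cosh1-1)^2}{e-2}<0.411
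$$
to the squared norm of the projection of $H$. An index for which both are present contributes $\cosh1-1<2\cdot0.411$. Since $d\ge25$, we have $0.411(d+1)<0.43d$. So for small $\delta$ the gain is at most $0.43\kappa d$.

*The $N$ units of $Z_\delta$.* The mean of $e^{c\cdot x}$ over the vertices $c$ of the simplex is $1+\delta^2|x|^2/(2d)+O(\delta^3)$ in norm. Hence the span of these $N$ units contains functions tending to $Q(x)=|x|^2$. We have $\langle Q,H\rangle=d$ and $\|Q\|^2=2d$. By (3), the gain of $F=aQ$ is at least $p\theta da-(2\gamma d+\frac12)a^2$. The maximum over $a$ is
$$
\frac{\kappa d}{2+1/(2\gamma d)}>0.49\kappa d .
$$

For small $\delta$ it follows that $\Delta_{N-1}-\Delta_N\ge0.06\kappa d\ge c_2/(\gamma N)$. ∎

Combining the two constructions shows that parts (i) and (ii) of Theorem 4.2 are sharp in $\varepsilon$, $\gamma$ and $N$ simultaneously.

**Theorem 5.3** *There is an absolute constant $c>0$ with the following property. Let $1\le p\le2$, $0<\gamma\le1$, $0<\varepsilon\le c$ and $1\le N\le cL_1$. There are a dimension $d$ and a sample in $\mathbb R^d\times[-1,1]$ such that, for the Gaussian kernel and the loss $|a-y|^p$, with $\Omega$ the set of inputs, at least*
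$$
c\,\min\{L_p,\ L_p^2/N\}
$$
*sizes $n\ge N$ are $\varepsilon$-bad. If $N\le cL_p$, the same holds for every compact $\Omega$ containing the inputs.*

*Proof.* Suppose first that $N\le c_1L_p/2$. Apply Proposition 5.1 with $\ell=\lfloor c_1L_p\rfloor$ and total weight one. This gives at least $c_1L_p/2$ bad sizes $n\ge N$. A small change of the weights changes $\mathcal E$ uniformly little on bounded sets, and therefore changes $g^o$ little. So the inequality $g^o(0)>3\varepsilon$ and part (b) persist for nearby rational weights.

Now let $N>c_1L_p/2$. Then $\gamma N>c_1/(2\sigma)\ge c_1/(2\varepsilon)$, so Proposition 5.2 applies when $c$ is small. Denote its set and functional by $\Omega_2$ and $\mathcal E_2$.

Put $\ell=\lfloor c_3L_p^2/N\rfloor$, where $c_3\le c_1^2/2$, so that $\ell\le c_1L_p$. Let $\Omega_1$ and $\mathcal E_1$ be the set of inputs and the functional from Proposition 5.1 with total weight $1/2$. We have $\gamma\varepsilon^2\le c/(\gamma N)$ and $\ell\gamma\sigma^2\le c_3/(\gamma N)$. So, for small $c$ and $c_3$,
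$$
\mathcal E_1(0)-\min\mathcal E_1<\frac{c_2}{\gamma N}. \tag{6}
$$

Place both sets in one Euclidean space, join the samples, and translate $\Omega_2$ to infinity. In the limit the Gram matrix is block diagonal and positive definite, and the functional is $\mathcal E_1(f_1)+\mathcal E_2(f_2)$.

Let $N\le n\le N+\ell$. By (6) and Proposition 5.2, every optimal $n$-unit network for the limit problem uses at least $N$ units in $\Omega_2$. Its component $f_1$ is optimal for the remaining number of units, which is at most $\ell$. By Proposition 5.1, $f_1(0)<2\varepsilon$, whereas $g^o(0)>3\varepsilon$.

There are only finitely many choices of centers. For each choice, the minimum and its unique minimizer depend continuously on the Gram matrix and the weights. Both strict inequalities therefore persist after a sufficiently large finite translation and a small change of the weights. Choose the new weights rational, with sum one, and positive at every point of $\Omega_1\cup\Omega_2$, giving label 0 to the points that had no label. Then the $\ell+1\ge c_3L_p^2/N$ sizes $N,\dots,N+\ell$ are $\varepsilon$-bad. ∎

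Taking $N=1$ gives the first column of the table in Section 1, even when the centers range freely over a ball or a cube. Taking $N=\lfloor cL_1\rfloor$ gives the second column, with centers chosen among the inputs. The construction for the second column uses the finiteness of $\Omega$. We do not know whether equally late bad sizes occur for the Gaussian kernel on a convex domain when $p>1$.

## References

[1] V. Kůrková, M. Sanguineti, Learning from data by neural networks with a limited complexity.

[2] V. Kůrková, M. Sanguineti, Learning with generalization capability by kernel methods of bounded complexity, *J. Complexity* 21 (2005), 350–367.

[3] V. Kůrková, M. Sanguineti, Approximate minimization of the regularized expected error over kernel models, *Math. Oper. Res.* 33 (2008), 747–756.

[4] T. Zhang, Sequential greedy approximation for certain convex optimization problems, *IEEE Trans. Inform. Theory* 49 (2003), 682–691.

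[5] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.* 20 (2010), 2807–2832.

[6] A. Rakhlin, O. Shamir, K. Sridharan, Making gradient descent optimal for strongly convex stochastic optimization, *Proc. ICML*, 2012.

[7] T. Wenzel, G. Santin, B. Haasdonk, Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy, *Constr. Approx.* 57 (2023), 45–74.

[8] G. Santin, T. Wenzel, B. Haasdonk, On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces, arXiv:2307.09811.

[9] R. A. DeVore, V. N. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.* 5 (1996), 173–187.

[10] A. Frieze, R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999), 175–220.

[11] R. Schaback, Superconvergence of kernel-based interpolation, arXiv:1607.04219.

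[12] T. Karvonen, G. Santin, T. Wenzel, General superconvergence for kernel-based approximation, arXiv:2505.11435.

[13] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* 39 (1993), 930–945.

[14] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, *IEEE Trans. Inform. Theory* 52 (2006), 4635–4643.
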